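\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example*}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\clip}{\mathrm{clip}}

\title{Which Ghosts Can Be Caught?\\ A Dichotomy for Competing with Stateful Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feige, Koren and Tennenholtz showed that a player with bandit feedback can compete with any finite set of finite-state policies, and that one set of three policies forces regret $T/\mathrm{polylog}\,T$ over $T$ rounds. We ask which sets of policies are that hard. We answer this for every finite set of finite-state policies, in a model where rewards may depend on a bounded number of recent actions and the player sees which states are occupied, but not by which policy. For a reversible machine with an arbitrary initial state, this is plain bandit feedback.

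The answer is a dichotomy. To each state we attach a permutation group that records what can go unnoticed by a player who follows that state. If all these groups are subnormal in the corresponding transition groups, the minimax regret is $O(T^{1-\alpha})$ for some $\alpha>0$. Otherwise it is $\Omega(T/\log^{3/2}T)$. The criterion is decidable, and infinitely many exponents occur on the polynomial side. With memoryless rewards and plain bandit feedback, a finite group admits polynomial regret in all of its actions if and only if it is nilpotent.
\end{abstract}

\section{Introduction}

A player chooses one of $n$ actions in each of $T$ rounds and observes the result of that action only. He wants to earn nearly as much as the best of $k$ given policies. Each policy is a finite state machine that reacts to its own observations. When the player does something other than what a policy recommends, he misses the observation that the policy would have made, and he may no longer know its state.

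\citet{FKT} introduced this problem. They proved that regret $O(T\log\log T/\log^{1/4}T)$ is always attainable, and gave three policies against which regret $\Omega(T/\log^{3/2}T)$ is unavoidable. For these three policies, average regret $\eps$ requires a number of rounds exponential in a power of $1/\eps$. For stateless policies $O(1/\eps^2)$ rounds suffice. Worst-case bounds do not tell a player who holds a particular set of policies which of these situations he is in, or whether something in between is possible.

In this work we classify sets of policies according to their minimax regret. We describe the model in Section~\ref{sec:model}, and list what the classification leaves open in Section~\ref{sec:scope}.

\subsection{The Model}\label{sec:model}

Let $\Sigma$ be a finite set of \emph{signals}. An \emph{outcome} $\omega\in\Sigma^n$ assigns a signal to each action. The possible outcomes form a known set $\Omega\subseteq\Sigma^n$, which may be all of $\Sigma^n$.

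\begin{definition}[machine, reference set]
A \emph{machine} consists of a set $Q$ of $S$ states, an action function $f:Q\to[n]$ and a transition function $g:Q\times\Sigma\to Q$. An outcome $\omega$ moves state $q$ to
$$g_\omega(q)=g\big(q,\omega(f(q))\big).$$
A \emph{reference set} is a set $\Pi\subseteq Q$ of $k$ initial states. We identify each of them with the policy that runs the machine from that state.
\end{definition}

Policies given by different machines are covered by taking a disjoint union. A machine is \emph{reversible} if every $g_\omega$ is a permutation of $Q$.

Before play starts, an adversary with \emph{memory} $\ell\ge0$ fixes outcomes $\omega_1,\dots,\omega_T\in\Omega$ and reward functions $r_1,\dots,r_T:[n]^{\ell+1}\to[0,1]$. The \emph{occupied sets} are
$$C_1=\Pi,\qquad C_{t+1}=g_{\omega_t}(C_t).$$
In round $t$ the player picks an action $X_t$. He earns and observes $r_t(X_{t-\ell},\dots,X_t)$, where actions before round 1 are taken to be 1. He also observes the signal $\omega_t(X_t)$ and the set $C_{t+1}$. Writing $x^\pi_t$ for the action of policy $\pi$ in round $t$, his regret is
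$$\max_{\pi\in\Pi}\sum_{t=1}^T r_t(x^\pi_{t-\ell},\dots,x^\pi_t)-\E\sum_{t=1}^T r_t(X_{t-\ell},\dots,X_t).$$
We denote the minimax regret by $\R_\ell(T)$, and call it \emph{polynomial} if it is $O(T^{1-\alpha})$ for some $\alpha>0$. Hidden constants may depend on the machine, $\Omega$, $\Pi$ and $\ell$.

Two points about the relation to the model of \citet{FKT} deserve mention. First, their policies react to the reward itself. If transitions depend on the reward through a finite partition of $[0,1]$, the part containing the reward is a signal in our sense. Conversely, for $\ell=0$ a signal can be encoded in a reward by their randomized rounding. Second, our player is told the occupied sets. This only strengthens our lower bounds. It isolates the difficulty on which their lower bound rests, which is knowing \emph{which} policy is in which state. If the machine is reversible and $\Pi=Q$, then $C_t=Q$ at all times and the player is told nothing extra.

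\begin{example*}
The \emph{ring machine} has states $\Z_S$ with $S\ge3$, two actions, and signals $\pm1$. All outcomes are possible and $\Pi=\Z_S$. State 0 plays action 1 and every other state plays action 2. On signal $\sigma$, state $q$ moves to $1+\sigma q$. Thus $g_\omega(q)=1+\omega(2)q$ for every $q$, and the machine is reversible. A player who takes action 1 does not see whether the ring was reflected.

Our results show that this machine has polynomial regret for every memory $\ell$ if and only if $S$ is a power of two. With eight states the regret is $O(T^{6/7})$. With seven or nine states, an adversary with constant memory forces regret $\Omega(T/\log^{3/2}T)$.
\end{example*}

\subsection{Main Results}\label{sec:results}

A \emph{word} is a finite sequence $w$ of outcomes, and $g_w$ is the map obtained by applying them in order, so that $g_{vw}=g_wg_v$. A set $C\subseteq Q$ is \emph{reachable} if $C=g_w(\Pi)$ for some $w$. A \emph{loop} at $C$ is a word $w$, possibly empty, with $g_w(C)=C$.

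Two states of $C$ are \emph{twins} if they play the same sequence of actions on every loop at $C$. The classes of twins are called \emph{lanes}, and $\Lambda_C$ is the set of lanes. In all our examples the lanes are single states. Loops permute the lanes (Lemma~\ref{lem:transport}), and the resulting permutations form the \emph{transition group} $G_C$. The \emph{view} of a loop from a lane $u$ consists of the signals received by a policy that starts in $u$, together with the sequence of occupied sets.

\begin{definition}[blind group]
The \emph{blind group} $H_u\le G_C$ of a lane $u\in\Lambda_C$ is generated by the permutations $g_w^{-1}g_{w'}$, where $w,w'$ are loops at $C$ with the same view from $u$. For $B\subseteq\Lambda_C$, let $H_B$ be the group generated by all $H_u$ with $u\in B$.
\end{definition}

The group $H_u$ fixes $u$. It describes how the other lanes can be rearranged without the knowledge of a player who follows $u$.

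\begin{definition}[depth]
Let $\Pt_0(C)=\{\Lambda_C\}$. Obtain the partition $\Pt_{j+1}(C)$ by splitting each part $B$ of $\Pt_j(C)$ into the orbits of $H_B$. The \emph{depth} of $C$ is the least $j$ for which all parts of $\Pt_j(C)$ are singletons, and is infinite if there is no such $j$. The depth of $\Pi$ is the largest depth of a reachable set.
\end{definition}

Each part $B$ is invariant under $H_B$, since it is an orbit of a group containing $H_B$ or is all of $\Lambda_C$. So the splitting is well defined. A finite depth is less than $k$.

\begin{theorem}\label{thm:upper}
If $\Pi$ has finite depth $c$, then $\R_\ell(T)=O(T^{1-1/(2c+1)})$ for every $\ell$. If $c\ge1$, then also $\R_0(T)=O(T^{1-1/(2c)})$.
\end{theorem}

Our main result is that whenever this theorem does not apply, the problem is subject to the same lower bound as the example of \citet{FKT}.

\begin{theorem}\label{thm:lower}
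If $\Pi$ has infinite depth, then there is a constant $\ell_0$ such that $\R_\ell(T)=\Omega(T/\log^{3/2}T)$ for every $\ell\ge\ell_0$.
\end{theorem}

A subgroup $H\le G$ is \emph{subnormal} if there is a chain of subgroups from $H$ to $G$ in which each is normal in the next. Lemmas~\ref{lem:subnormal} and~\ref{lem:compute} turn the two theorems into the following statement.

\begin{corollary}[dichotomy]\label{cor:dichotomy}
If $H_u$ is subnormal in $G_C$ for every reachable $C$ and every $u\in\Lambda_C$, then $\R_\ell(T)$ is polynomial for every $\ell$. Otherwise $\R_\ell(T)=\Omega(T/\log^{3/2}T)$ for every large enough constant $\ell$. Which case holds can be decided in time polynomial in the size of the machine, $|\Omega|$, and the number of reachable sets.
\end{corollary}

In the second case the regret is $T/\mathrm{polylog}\,T$, because the upper bound of \citet{FKT} still applies. To accommodate memory, run their hidden bandit algorithm on blocks of $\sqrt T$ rounds and ignore the first $\ell$ rewards of each block.

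For the ring machine, the transition group is dihedral and $H_u$ is generated by the reflection $q\mapsto 2u-q$. The parts of $\Pt_j$ are the cosets of $2^j\Z_S$. Hence the depth is $\log_2S$ if $S$ is a power of two, and is infinite otherwise.

\subsection{Discussion and Related Work}

Minimax regret has been classified for finite partial monitoring games \citep{Bartok} and for feedback graphs \citep{Alon}. In both settings the comparators are fixed actions, and the only nontrivial sublinear rates are $\sqrt T$ and $T^{2/3}$, up to logarithms. Corollary~\ref{cor:dichotomy} is a classification in which the comparators vary. The resulting picture is different: there are infinitely many polynomial rates (Theorem~\ref{thm:hierarchy}), followed by a gap that excludes rates such as $T/2^{\sqrt{\log T}}$.

The closest earlier work is that of \citet{FKT}. If the player is told the state of each individual policy, EXP4 gives regret $O(\sqrt T)$ for $\ell=0$ \citep{Auer}. Against fixed actions and adversaries with bounded memory, the rate is $T^{2/3}$ up to logarithms \citep{Arora,Dekel}. For switching costs, \citet{Gan} has determined the logarithmic factor. \citet{Emek} give a sufficient condition for polynomial regret in a stateful pricing model. We know of no earlier criterion that separates easy sets of stateful policies from hard ones.

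The structure of transition groups is known to govern the circuit complexity of regular languages \citep{BT}. Our groups $G_C$ are close relatives of the holonomy groups of algebraic automata theory \citep{Eilenberg}. The blind groups add the information structure of the bandit problem.

\subsection{The Shell Game}\label{sec:shell}

The following special case needs neither memory nor occupied sets.

\paragraph{The model.}
Let $G$ be a group of permutations of $[n]$, where $n\ge2$. There are $n$ cups in $n$ positions. In each round the player picks a position and collects its reward. The cups are then rearranged by an element of $G$, and he sees only where the cup he picked has gone. He competes with the best cup.

Formally, $Q=\Pi=\Sigma=[n]$, $\Omega=G$, $f(q)=q$, $g(q,\sigma)=\sigma$ and $\ell=0$. The blind group of a position is its stabilizer in $G$. The hard instance of \citet{FKT} is the shell game of the symmetric group on three points.

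\paragraph{Results.}
Shell games fall into three classes.

\begin{theorem}\label{thm:shell}
Consider the shell game of $G$.
\begin{enumerate}
\item If all point stabilizers are trivial, then $\R_0(T)=\Theta(\sqrt T)$.
\item If they are all subnormal in $G$ but not all trivial, then $\R_0(T)$ is polynomial and is $\Omega(T^{2/3}/\log T)$.
\item Otherwise $\R_0(T)=\Omega(T/\log^{3/2}T)$.
\end{enumerate}
\end{theorem}

A finite group is nilpotent if and only if all its subgroups are subnormal \citep[Chapter~2]{Isaacs}. Every subgroup is a point stabilizer in the action on its cosets, and dividing by the kernel of this action does not affect its subnormality. This gives the following.

\begin{corollary}
A finite group is nilpotent if and only if the shell game of each of its actions has polynomial regret.
\end{corollary}

Finally, the dependence on the depth in Theorem~\ref{thm:upper} is necessary.

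\begin{theorem}\label{thm:hierarchy}
For every $c\ge1$, the shell game of the automorphism group of the complete binary tree of height $c$, acting on its leaves, has depth $c$ and satisfies
$$\R_0(T)=\Omega\big(T^{1-1/(c+1)}\big)\qquad\text{and}\qquad\R_0(T)=O\big(T^{1-1/(2c)}\big).$$
In particular, shell games have infinitely many different minimax exponents.
\end{theorem}

\subsection{Our Techniques and Additional Related Work}

As long as the player follows lanes in a part $B$, everything he fails to see lies in $H_B$. He can therefore tell the orbits of $H_B$ apart and treat them as the arms of a bandit problem. Pulling an arm means solving the problem inside that orbit from scratch. This gives Theorem~\ref{thm:upper}. Playing in blocks to handle memory follows \citet{Arora}, and running one bandit algorithm over others is a familiar device \citep[see][]{Corral}.

For the lower bound it is not enough that this splitting gets stuck. The player may still be able to move back and forth between many pairs of lanes without losing either one, and such comparisons could lead him to the best policy. We need a subproblem in which \emph{every} excursion risks losing the way back. We find one by passing to a minimal group in which a blind group is not subnormal, and applying the zipper lemma of \citet{Wielandt}. The result is a family of cells of lanes such that following a lane in one cell can secretly displace any other cell.

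The adversary then adds a small bonus to one cell and hides it in noise spread over all time scales. This noise is the binary tree construction of \citet{Dwork}. Noise of this kind was used for regret lower bounds by \citet{Dekel} and \citet{FKT}. Our analysis changes one hidden permutation, at the player's last excursion, so that he sees the same history but ends up outside the favored cell. A similar change, made at a level that depends on his behavior, proves Theorem~\ref{thm:hierarchy}.

\subsection{Scope of the Classification}\label{sec:scope}

\paragraph{Unobserved occupied sets.} Theorem~\ref{thm:lower} holds for all machines when occupied sets are not reported. Theorem~\ref{thm:upper} holds whenever the player can compute them himself. So the dichotomy is complete under plain bandit feedback for reversible machines with $\Pi=Q$. We do not classify all other machines under that feedback.

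\paragraph{Memoryless rewards.} Theorem~\ref{thm:upper} covers $\ell=0$. We prove the lower bound with $\ell_0=0$ for shell games, and do not claim it for every machine.

\paragraph{Exact exponents.} For the hardest problems of depth $c$ with $\ell=0$, the horizon needed for average regret $\eps$ lies between $\eps^{-(c+1)}$ and $\eps^{-2c}$, up to constants. We leave the exact exponent open.

\section{Proofs}

\subsection{Blind Groups and Depth}

The reachable sets form a directed graph with edges $C\to g_\omega(C)$. A word is \emph{internal} at $C$ if it leads to a set in the same strongly connected component. Every internal word is a prefix of a loop. Hence twins play the same actions and receive the same signals on it, and its view from a lane is well defined.

\begin{lemma}\label{lem:transport}
Let $v$ be an internal word leading from $C$ to $C'$, and let $u\in\Lambda_C$.
\begin{enumerate}
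\item[(a)] The map $g_v$ induces a bijection $\Lambda_C\to\Lambda_{C'}$ whose inverse is induced by a word. Moreover $g_vH_ug_v^{-1}=H_{g_vu}$, and so $g_v$ maps $\Pt_j(C)$ to $\Pt_j(C')$ for every $j$.
\item[(b)] If $v'$ has the same view from $u$ as $v$, then $g_v^{-1}g_{v'}\in H_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ lead from $C'$ back to $C$. The loop $vz$ permutes $C$. After replacing $z$ by $z(vz)^i$ for a suitable $i$, the maps $g_v:C\to C'$ and $g_z:C'\to C$ are inverse to each other.

If $w$ is a loop at $C'$, then $vwz$ is a loop at $C$. Hence $g_v$ maps twins to twins. The same holds for $g_z$, so $g_v$ induces a bijection of lanes. If loops $w,w'$ at $C'$ have the same view from $g_vu$, then $vwz$ and $vw'z$ have the same view from $u$. Therefore $g_v^{-1}g_w^{-1}g_{w'}g_v\in H_u$. This shows $g_v^{-1}H_{g_vu}g_v\subseteq H_u$, and exchanging $v$ and $z$ gives equality.

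For (b), the loops $vz$ and $v'z$ have the same view from $u$, and $g_{vz}^{-1}g_{v'z}=g_v^{-1}g_{v'}$.
\end{proof}

\begin{lemma}\label{lem:subnormal}
A reachable set $C$ has finite depth if and only if $H_u$ is subnormal in $G_C$ for every $u\in\Lambda_C$.
\end{lemma}

\begin{proof}
Fix $u$, let $B_j$ be the part of $\Pt_j(C)$ containing it, and put $K_j=H_{B_j}$. By Lemma~\ref{lem:transport}(a), $K_0$ is normal in $G_C$. Since $B_{j+1}=K_ju$, the same lemma shows that $K_{j+1}$ is the normal closure of $H_u$ in $K_j$. If $B_c=\{u\}$, then $K_c=H_u$, and $H_u$ is subnormal.

If the depth is infinite, then $B_{j+1}=B_j\ne\{u\}$ for some $u$ and $j$. Here $H_u\ne K_j$, because $H_u$ fixes $u$ and $K_j$ does not. Yet the normal closure of $H_u$ in $K_j$ is $K_j$. So $H_u$ is not subnormal in $K_j$. It is then not subnormal in $G_C$ either, since a subnormal chain could be intersected with $K_j$.
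\end{proof}

\begin{lemma}\label{lem:compute}
The depth can be computed within the time stated in Corollary~\ref{cor:dichotomy}.
\end{lemma}

\begin{proof}
Twins are found by a reachability computation on triples $(C,q,q')$ within each component. We claim that the blind groups form the least family of groups with the following two properties, for internal words $\omega,\omega'$ of length one:
\begin{enumerate}
\item[(i)] $g_\omega^{-1}g_{\omega'}\in H_u$ whenever $\omega,\omega'$ have the same view from $u$;
\item[(ii)] $g_\omega H_ug_\omega^{-1}\subseteq H_{g_\omega u}$.
\end{enumerate}
They have these properties by Lemma~\ref{lem:transport}. In any such family, (ii) extends to all internal words, and is an equality because inverses are induced by words. Given two loops with the same view from $u$, change one into the other a letter at a time. All intermediate words have that view. Two consecutive ones, $v\omega z$ and $v\omega'z$, differ by $g_v^{-1}(g_\omega^{-1}g_{\omega'})g_v$, which belongs to the group of $u$ by (i) and (ii). This proves the claim.

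We can thus add generators until (i) and (ii) hold. Membership in a permutation group is decidable in polynomial time \citep{FHL}, and each group can grow at most $\log_2k!$ times. The partitions are then obtained by computing orbits.
\end{proof}

\subsection{Upper Bound for Finite Depth}

We use the following guarantee of EXP3 \citep[see][Theorem~3.1]{BC}. Suppose there are at most $k$ arms and $N$ steps. Suppose the reward vector of each step has entries in $[0,1]$ and, given the past, is independent of the arm drawn in that step. Then EXP3 has expected total reward within $\sqrt{2Nk\ln k}$ of the expected total reward of any fixed arm.

Assume for now that the occupied sets stay in one component, and that this component contains an edge. The following procedure takes a part $B$ of $\Pt_j$ of the current occupied set and runs for $bN^{c-j}$ rounds.

\begin{framed}
\noindent\textbf{Procedure} $\textsc{Chase}(B,j)$ \quad (parameters: $b,N$)
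\begin{itemize}
\item If $j=c$, then $B$ is a single lane. Follow it for $b$ rounds.
\item If $j<c$, store the orbits of $H_B$ on $B$ and run a fresh copy of EXP3 on them for $N$ steps. When it draws an orbit whose current position is $B'$, call $\textsc{Chase}(B',j+1)$ and report the average reward of that call.
\item After every round, choose any $\omega'\in\Omega$ consistent with the observed signal and the new occupied set. Move all stored sets, in all active calls, by $g_{\omega'}$.
\end{itemize}
\end{framed}

\begin{lemma}\label{lem:chase}
Fix any history before a call $\textsc{Chase}(B,j)$, and any policy whose lane is in $B$ when the call starts. The expected average regret to this policy during the call is at most
$$\frac{\ell}{b}+(c-j)\sqrt{\frac{2k\ln k}{N}}.$$
\end{lemma}

\begin{proof}
We first check that stored sets move as they would under the true outcome $\omega$. In each round the player follows a lane $u$ that lies in the current position of the part of every active call. By Lemma~\ref{lem:transport}(b), $g_{\omega'}=g_\omega h$ for some $h\in H_u$. For each such part $D$ we have $h\in H_D$, so $h$ preserves every orbit of $H_D$. Thus $g_{\omega'}$ and $g_\omega$ agree on every stored set. By Lemma~\ref{lem:transport}(a), the images are again parts of the appropriate partitions.

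We now use downward induction on $j$. For $j=c$ the player takes the same actions as the policy, so their rewards differ in at most $\ell$ rounds. Let $j<c$. In each step of EXP3, define the reward of an arm as the average reward that the recursive call would earn on it, with the random bits of that call drawn in advance. One fixed arm contains the policy throughout. By induction, the expected reward of this arm in each step is at least the policy's average reward in that step, minus the bound for $j+1$. The guarantee of EXP3 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $b=\lceil T^{1/(2c+1)}\rceil$ and $N=b^2$. For the second bound take $b=1$ and $N=\lceil T^{1/c}\rceil$. In both cases $T\le bN^c=O(T)$, and Lemma~\ref{lem:chase} bounds the regret of a full call $\textsc{Chase}(\Lambda_C,0)$ as required.

In general, the rounds split into at most $2^S$ phases, one for each component visited. The phases are fixed in advance by the adversary, and the player sees when each begins. He starts a new call at that moment. A phase of one round costs at most 1. For a longer phase, consider the instance in which the outcomes from its last round onward are replaced by internal ones, and all rewards after the phase are zero. The regret of the full call on that instance equals the regret in the phase. Summing over phases proves the theorem.
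\end{proof}

\subsection{The Cell Lemma}

We use the following result of \citet{Wielandt}; see \citet[Theorem~2.9]{Isaacs}.

\begin{lemma}[zipper lemma]
Let $H$ be a subgroup of a finite group $K$. Suppose that $H$ is subnormal in every proper subgroup of $K$ containing it, but is not subnormal in $K$. Then exactly one maximal subgroup of $K$ contains $H$.
\end{lemma}

\begin{lemma}[cell lemma]\label{lem:cells}
Let $C$ have infinite depth. There are a group $K\le G_C$, an orbit $B\subseteq\Lambda_C$ of $K$, and a partition of $B$ into at least two \emph{cells} that are permuted transitively by $K$, such that for every $u\in B$:
\begin{enumerate}
\item[(a)] $H_u\le K$;
\item[(b)] for every cell $R$ not containing $u$, some $x\in H_u$ has $xR\ne R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:subnormal}, some $H=H_a$ is not subnormal in $G_C$. Let $K$ be minimal among the subgroups that contain $H$ and in which $H$ is not subnormal. By the zipper lemma, there is a unique maximal subgroup $M$ of $K$ containing $H$. It contains every proper subgroup of $K$ that contains $H$. Since $H$ is subnormal in $M$, the group $M$ is not normal in $K$. Being maximal, it is its own normalizer.

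The stabilizer of $a$ in $K$ contains $H$, and normalizes it by Lemma~\ref{lem:transport}(a). It is therefore a proper subgroup, and lies in $M$. It follows that the sets $yMa$, for $y\in K$, partition $B=Ka$ and correspond bijectively to the cosets $yM$. These are the cells.

The stabilizer of the cell $yMa$ is the maximal subgroup $yMy^{-1}$. If $H$ preserves this cell, uniqueness gives $yMy^{-1}=M$, hence $y\in M$ and the cell contains $a$. This proves (a) and (b) for $u=a$. They follow for $u=ya$ because $H_{ya}=yHy^{-1}$.
\end{proof}

\subsection{Lower Bound for Infinite Depth}\label{sec:lower}

We construct a random instance and bound the expected regret of an arbitrary deterministic player. By averaging, this bounds the minimax regret. We use a simple counting principle, both here and in Section~\ref{sec:hierarchy}. Let $E,F$ be events in a countable probability space. If some map from $E$ to $F$ is at most $a$-to-one and decreases the probability of a point by a factor of at most $b$, then
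\begin{equation}\label{eq:count}
\Pr(E)\le ab\Pr(F).
\end{equation}

Fix a reachable set $C$ of infinite depth, and take $K$, $B$ and the cells from Lemma~\ref{lem:cells}. We first realize the blind groups by words.

\begin{lemma}\label{lem:words}
There is a loop $d$ at $C$ that fixes every lane and on which distinct lanes play distinct action sequences. There are also loops $y_{u,h}$ of a common length, for $u\in B$ and $h\in H_u$, such that $y_{u,h}$ acts on lanes as $h$ and its view from $u$ does not depend on $h$.
\end{lemma}

\begin{proof}
Any two distinct lanes play differently on some loop, and a power of that loop fixes all lanes. Let $d$ be the concatenation of these powers over all pairs.

Next we show that for each $h\in H_u$ there are loops $e,e'$ with the same view from $u$ that act as the identity and as $h$, respectively. For a generator $g_w^{-1}g_{w'}$, take $wz$ and $w'z$, where the loop $z$ acts as $g_w^{-1}$. Since $H_u$ fixes $u$, such pairs can be concatenated, and this gives all of the finite group $H_u$.

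Now concatenate the loops $e$ for all pairs $(u,h)$ in a fixed order. Obtain $y_{u,h}$ by replacing the factor belonging to $(u,h)$ by its $e'$.
\end{proof}

Let $m$ be the length of the words $dy_{u,h}$, and let $\ell_0=m-1$. The adversary first plays a fixed word leading from $\Pi$ to $C$. He then plays $N$ \emph{episodes} of $m$ rounds, where $N$ is the largest power of two that fits. So $N=\Theta(T)$. All rewards not specified below are zero, and $\clip$ denotes truncation to $[0,1]$.

\begin{framed}
\noindent\textbf{Strategy for the adversary}
\begin{itemize}
\item Set $L=1+\log_2N$ and $\eps=1/(16\sqrt{|K|}\,L^{3/2})$.
\item For each dyadic interval $I\subseteq[N]$, draw an independent integer $\xi_I$ with $\Pr(\xi_I=z)\propto e^{-|z|/L}$. Put $W_i=\eps\sum_{I\ni i}\xi_I$.
\item Draw a uniformly random cell $R_1$.
\item In episode $i$, draw $u_i\in B$ and then $h_i\in H_{u_i}$ uniformly. Play the word $dy_{u_i,h_i}$, and put $R_{i+1}=h_iR_i$.
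\item In the last round of episode $i$, if the last $m$ actions are those that lane $u_i$ plays on this word, the reward is
$$\clip\big(\tfrac12+W_i+\eps\,\ind{u_i\in R_i}\big).$$
\end{itemize}
\end{framed}

Say that the player \emph{collects} in episode $i$ if his actions are those of lane $u_i$. Let $A_i\in B$ be the lane whose actions he plays during the prefix $d$ of that episode. If there is no such lane, let $A_i$ be some fixed element of $B$. He can collect only if $A_i=u_i$, and $u_i$ is independent of $(A_i,R_i,W_i)$.

\begin{lemma}\label{lem:lost}
For every episode $t$, we have $\Pr(A_t\notin R_t)\ge 1/(4|K|)$.
\end{lemma}

\begin{proof}
For any realization of the adversary's randomness, let $D_t$ be the cell containing $A_t$, and trace it backward by $D_i=h_i^{-1}D_{i+1}$. Let $s$ be the last episode $i<t$ in which the player collects and $u_i\notin D_{i+1}$. Put $s=0$ if there is none.

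Consider a realization with $A_t\in R_t$, so that $D_i=R_i$ for all $i\le t$. Since $h_i$ fixes $u_i$, we have $u_i\in R_{i+1}$ if and only if $u_i\in R_i$. Thus $u_s\notin R_s$ if $s>0$, and $u_i\in R_i$ in every episode $s<i<t$ in which the player collects. We modify the realization in two ways.
\begin{enumerate}
\item If $s>0$, use Lemma~\ref{lem:cells}(b) to choose $x\in H_{u_s}$ with $xR_s\ne R_s$, and replace $h_s$ by $h_sx$. If $s=0$, replace $R_1$ by another cell. Neither change affects the probability.
\item Write $\{s+1,\dots,N\}$, in a fixed way, as a disjoint union of at most $L$ dyadic intervals, and add 1 to each of their variables $\xi_I$. This adds $\eps$ to $W_i$ exactly for $i>s$, and decreases the probability by a factor of at most $e$.
\end{enumerate}
For every $i>s$, the new cell $R_i'$ differs from $R_i$ and is therefore disjoint from it.

We claim that the player's observations are unchanged through the prefix $d$ of episode $t$. Before episode $s$ nothing has changed. In episode $s$ he follows lane $u_s$, whose view is unchanged by Lemma~\ref{lem:words}, and his reward is the same. In later episodes the words are unchanged. Whenever he collects in an episode $s<i<t$, he loses the bonus $\eps$, because $u_i\notin R_i'$, and gains $\eps$ from the noise. This proves the claim. In particular $A_t$ is unchanged, and $A_t\notin R_t'$.

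The episodes in which he collects before $t$ and the cells $D_{s+1},\dots,D_t$ are also unchanged. Hence $s$ can be read off the modified realization. To recover the original one, it remains only to specify the old $h_s$ or the old $R_1$, for which there are at most $|K|$ choices. By \eqref{eq:count},
$$\Pr(A_t\in R_t)\le e|K|\Pr(A_t\notin R_t),$$
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every lane of $C$ is occupied by a reference policy. Choose one whose lane is in $R_1$ at the start of episode 1. Its lane is in $R_t$ at the start of episode $t$, and equals $u_t$ with probability $1/|B|$, independently of $W_t$. So its expected reward in that episode is $\E[\clip(\frac12+W_t+\eps)]/|B|$. The player's expected reward is at most $\E[\clip(\frac12+W_t+\eps\ind{A_t\in R_t})]/|B|$. No clipping occurs when $|W_t|\le\frac14$, so the difference is at least
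$$\frac{\eps}{|B|}\Big(\Pr(A_t\notin R_t)-\Pr\big(|W_t|>\tfrac14\big)\Big).$$

Each $\xi_I$ has mean zero and variance $1/(2\sinh^2(1/(2L)))\le2L^2$. Since $W_t/\eps$ is a sum of $L$ of them, Chebyshev's inequality gives
$$\Pr\big(|W_t|>\tfrac14\big)\le32\eps^2L^3=\frac1{8|K|}.$$
With Lemma~\ref{lem:lost}, the expected regret is at least $\eps N/(8|B||K|)=\Omega(T/\log^{3/2}T)$.
\end{proof}

\subsection{Rates for Shell Games}

\begin{proof}[Proof of Theorem~\ref{thm:shell}]
The upper bounds follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:subnormal}, as trivial stabilizers give depth 1. If every outcome is the identity, the game is an ordinary bandit problem, so $\R_0(T)=\Omega(\sqrt T)$ \citep{Auer}.

For the third case, use the construction of Section~\ref{sec:lower} with $d$ empty and $y_{u,h}$ the single outcome $h$. Its view from $u$ is the signal $u$, whatever $h\in H_u$ is. Let $A_i$ be the position played in episode $i$ if it is in $B$, and a fixed element of $B$ otherwise. The only purpose of $d$ was to commit the player to a lane before he learns anything about $u_i$, and this now holds automatically. The proof applies with $m=1$ and $\ell_0=0$.

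It remains to prove the lower bound in the second case. \citet{Dekel} show that in the two-armed bandit problem with oblivious rewards $\rho_t\in[0,1]^2$, every player can be forced to have expected regret plus expected number of switches $\Omega(T^{2/3}/\log T)$. We reduce from this problem.

Choose $x\in G$ that fixes a position $u$ and moves a position $v$. Draw the outcomes independently and uniformly from the cyclic group $\langle x\rangle$. The cup that starts at $u$ has reward $(7+\rho_t(1))/8$, the cup that starts at $v$ has reward $(7+\rho_t(2))/8$, and all other cups have reward zero. A bandit player can simulate a shell player: he pulls arm 1 or 2 when the corresponding cup is picked, and otherwise repeats his last arm, which is initially arm 2. If $Z$ is the number of rounds with reward zero, the regret in the shell game is at least $\frac18$ of the bandit regret plus $\frac78\E Z$.

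Call a round an \emph{attempt} if the player picks a position in the orbit $\langle x\rangle v$ for the first time since he last picked $u$. The outcome of the round in which he picked $u$ has affected none of his observations. So the position of the second cup is uniform on this orbit, and an attempt has reward zero with probability at least $\frac12$. Every switch from arm 1 to arm 2 requires its own attempt. Hence $4\,\E Z+1$ is at least the expected number of switches. Up to an additive constant, the regret in the shell game is therefore at least $\frac18$ of the sum of the bandit regret and the expected number of switches.
\end{proof}

\subsection{An Infinite Hierarchy of Exponents}\label{sec:hierarchy}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Identify the leaves with $\{0,1\}^c$, where coordinate $c$ is the branch taken at the root. The group $G$ consists of the maps that replace each $u_j$ by $u_j\oplus\phi_j(u_{j+1},\dots,u_c)$, for arbitrary Boolean functions $\phi_j$. The stabilizer of a leaf preserves both halves of every subtree containing it, and is transitive on the half that does not contain it. So each splitting step halves every part, and the depth is $c$. The upper bound follows from Theorem~\ref{thm:upper}.

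\paragraph{The instance.}
Let $N=\lfloor T^{1/(c+1)}\rfloor$ and $\eps=1/(4cN)$. We use the first $N^{c+1}$ rounds and give zero rewards afterward. For $2\le j\le c+1$, divide these rounds into consecutive \emph{$j$-slots} of length $N^j$. Draw the following independently:
\begin{itemize}
\item uniform permutations $\sigma_t\in G$, where $\sigma_t(u)$ is the position of cup $u$ in round $t$, so that the outcome of round $t$ is $\sigma_{t+1}\sigma_t^{-1}$;
\item bits $\xi_t$ with $\Pr(\xi_t=1)=\frac12+\eps$;
\item for $2\le j\le c$, one bit for each $j$-slot, equal to 1 with probability $\eps$. We write $Z_j(t)$ for the bit of the $j$-slot containing $t$.
\end{itemize}
In round $t$, cup $u$ has reward
$$\frac1c\Big(\ind{u_1=\xi_t}+\sum_{j=2}^cu_jZ_j(t)\Big).$$
Fix a deterministic player and a round $t$, and let $U_i$ be the cup he picks in round $i$. His expected regret in round $t$ to the cup $(1,\dots,1)$ is
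\begin{equation}\label{eq:round}
\frac1c\Big(2\eps p_1+\sum_{j=2}^cp_j\Big),
\end{equation}
where $p_1=\Pr(U_{t,1}=0)$ and $p_j=\Pr(U_{t,j}=0,\ Z_j(t)=1)$ for $j\ge2$.

\paragraph{The critical level.}
Let $I_j$ be the part of the $j$-slot of $t$ up to and including $t$. Let $E$ be the event that $Z_j$ vanishes on $I_{j+1}$ for all $2\le j\le c$, and that
$$\sum_{i=s}^t(2\xi_i-1)\le3N\qquad\text{for all }s\in I_2.$$
The first condition fails with probability at most $cN\eps=\frac14$. The sums have at most $N^2$ terms and mean at most $N/2$, so by Kolmogorov's inequality the second also fails with probability at most $\frac14$. Hence $\Pr(E)\ge\frac12$.

Let $J$ be the largest $j\in\{2,\dots,c\}$ such that $(U_{i,j},\dots,U_{i,c})$ is constant for $i\in I_j$. Put $J=1$ if there is none. Consider a realization in $E$ with $J=j$. Let $s$ be the least round such that the coordinates of $U_i$ above $j$ are constant for $s\le i\le t$. Then $s\in I_{j+1}$. Indeed, for $j<c$ this follows from the maximality of $J$, and for $j=c$ we have $s=1$. If $j\ge2$, then also $I_j\subseteq[s,t]$.

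Let $\phi\in G$ flip coordinate $j$ of those cups that agree with $U_t$ above $j$, and fix all other cups. To \emph{twist} the realization means to replace $\sigma_i$ by $\sigma_i\phi$ for all $i\ge s$. This preserves probability. The only outcome it can change is that of round $s-1$. The player's signal in that round is $\sigma_s(U_{s-1})$, which is unchanged because $\phi$ fixes $U_{s-1}$. As long as he picks the same positions, the twist flips coordinate $j$ of $U_s,\dots,U_t$ and changes no other coordinate.

\paragraph{The case $j\ge2$.}
Twist if $U_{t,j}=1$. Since $Z_j$ vanishes on $[s,t]$, the player's rewards do not change, and he picks the same positions. Now $U_{i,j}=0$ throughout $I_j$. Set the bit of the $j$-slot containing $t$ to 1. This too leaves his rewards through round $t$ unchanged, and it multiplies the probability by $\eps/(1-\eps)\ge\eps$. The result satisfies $U_{t,j}=0$ and $Z_j(t)=1$. It determines $s$ and $\phi$, which depend only on coordinates above $j$. So the map is at most two-to-one, and \eqref{eq:count} gives
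$$\Pr(E,\ J=j)\le2p_j/\eps.$$

\paragraph{The case $j=1$.}
If $U_{t,1}=1$, twist and also flip $\xi_s,\dots,\xi_t$. The player's rewards through round $t$ are unchanged, and now $U_{t,1}=0$. This map is injective. By the definition of $E$, and since $\eps\le\frac14$, it multiplies the probability by at least
$$\Big(\frac{1-2\eps}{1+2\eps}\Big)^{3N}\ge e^{-15\eps N}\ge e^{-4}.$$
Adding the realizations that already had $U_{t,1}=0$, we get $\Pr(E,\ J=1)\le(1+e^4)p_1\le56p_1$.

\medskip
Summing over $j$ gives $56p_1+\frac2\eps\sum_{j\ge2}p_j\ge\frac12$. So \eqref{eq:round} is at least $\eps/(56c)$ in each of the $N^{c+1}$ rounds. The expected regret is at least $N^c/(224c^2)=\Omega(T^{c/(c+1)})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2017)]{Corral}
A.~Agarwal, H.~Luo, B.~Neyshabur and R.~E. Schapire. Corralling a band of bandit algorithms. In \emph{COLT}, 2017.

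\bibitem[Alon et~al.(2015)]{Alon}
N.~Alon, N.~Cesa-Bianchi, O.~Dekel and T.~Koren. Online learning with feedback graphs: Beyond bandits. In \emph{COLT}, 2015.

\bibitem[Arora et~al.(2012)]{Arora}
R.~Arora, O.~Dekel and A.~Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. In \emph{ICML}, 2012.

\bibitem[Auer et~al.(2002)]{Auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Barrington and Th\'erien(1988)]{BT}
D.~A.~M. Barrington and D.~Th\'erien. Finite monoids and the fine structure of $NC^1$. \emph{Journal of the ACM}, 35(4):941--952, 1988.

\bibitem[Bart\'ok et~al.(2014)]{Bartok}
G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin and Cs.~Szepesv\'ari. Partial monitoring: Classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4):967--997, 2014.

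\bibitem[Bubeck and Cesa-Bianchi(2012)]{BC}
S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.

\bibitem[Dekel et~al.(2014)]{Dekel}
O.~Dekel, J.~Ding, T.~Koren and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, 2014.

\bibitem[Dwork et~al.(2010)]{Dwork}
C.~Dwork, M.~Naor, T.~Pitassi and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem[Eilenberg(1976)]{Eilenberg}
S.~Eilenberg. \emph{Automata, Languages, and Machines, Volume B}. Academic Press, 1976.

\bibitem[Emek et~al.(2020)]{Emek}
Y.~Emek, R.~Lavi, R.~Niazadeh and Y.~Shi. Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes. In \emph{NeurIPS}, 2020.

\bibitem[Feige et~al.(2017)]{FKT}
U.~Feige, T.~Koren and M.~Tennenholtz. Chasing ghosts: Competing with stateful policies. \emph{SIAM Journal on Computing}, 46(1):190--223, 2017. arXiv:1407.7635.

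\bibitem[Furst et~al.(1980)]{FHL}
M.~Furst, J.~Hopcroft and E.~Luks. Polynomial-time algorithms for permutation groups. In \emph{FOCS}, 1980.

\bibitem[Gan(2026)]{Gan}
C.~Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

\bibitem[Isaacs(2008)]{Isaacs}
I.~M. Isaacs. \emph{Finite Group Theory}. American Mathematical Society, 2008.

\bibitem[Wielandt(1974)]{Wielandt}
H.~Wielandt. Kriterien f\"ur Subnormalit\"at in endlichen Gruppen. \emph{Mathematische Zeitschrift}, 138:199--203, 1974.

\end{thebibliography}

\end{document}
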